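# Sparse Recovery by Adaptive Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive stochastic mirror descent (AdMD) combines a mirror map with the coordinatewise stepsizes of Adam. We ask how many Gaussian measurements it needs to recover a $k$-sparse vector in $\mathbb R^d$ when the mirror map is that of the linearized Bregman iteration. Without adaptivity, the answer is of order $k\log(d/k)$ and the phase transition is sharp. We prove that with small stepsizes and the increasing hyperparameter $\beta_{2,t}=1-t^{-a}$, $a>1$, the order becomes $k\log^a(d/k)$ and the sharp transition disappears. We determine the limiting probability of recovery exactly. For the schedule $\beta_{2,t}=1-t^{-2}$ of Hu, Liu, Ji and Lei, it is the Anderson–Darling distribution function. Replacing $t$ by $t+N$ in the schedule restores the classical threshold, including its constant, if $N\gg\log(d/k)$, and no shift of smaller order does so.**

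***Index Terms*—Adam, mirror descent, implicit bias, compressed sensing, phase transition.**

## I. Introduction

Adaptive gradient methods such as Adam [2] and AdaGrad [3] are standard tools for training models with more parameters than samples. In such problems many vectors fit the data, and the algorithm decides which one is returned. A convergence rate for the loss says nothing about this choice.

For mirror descent the choice is well understood. On a consistent linear system, it converges to the solution closest to the initial point in Bregman distance [11]. With the mirror map $\|\mathbf w\|_1+\frac12\|\mathbf w\|_2^2$ one obtains the linearized Bregman and sparse Kaczmarz iterations [4], [5]. These recover a $k$-sparse vector from a number of Gaussian measurements of order $k\log(d/k)$, and the probability of recovery jumps from zero to one at a known threshold [7]–[9].

Hu, Liu, Ji and Lei [1] combined the two methods in a family called AdMD, with compressed sensing as one motivation. A closely related method, AdaBreg, is used to train sparse networks [6]. For the schedule $\beta_{2,t}=1-t^{-2}$, the analysis in [1] gives the usual rates of stochastic optimization. Its experiments show sparse iterates, but they use more measurements than unknowns. It is therefore natural to ask whether AdMD keeps the recovery guarantee for which its mirror map was chosen. We answer this question as follows.

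(1) For every schedule with $\sum_t(1-\beta_{2,t})<\infty$ and small stepsizes, AdMD converges to the minimizer of a randomly weighted mirror map, up to a controlled perturbation. The weights are explicit.

(2) For $\beta_{2,t}=1-t^{-a}$ with $a>1$, recovery takes order $k\log^a(d/k)$ measurements. The exponent of the schedule thus becomes the exponent of the logarithm. At every constant multiple of this number, the probability of recovery tends to an explicit value strictly between zero and one.

(3) For $\beta_{2,t}=1-(t+N)^{-a}$, the transition becomes sharp when $N\to\infty$. It returns to its classical location exactly when $N/\log(d/k)\to\infty$.

**Outline.** Section II describes the algorithm and its limit. Section III states the recovery results, and Section IV compares them with earlier work. Section V lists open questions. All proofs are in the appendix.

## II. The Solution Selected by AdMD

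**Notations.** Products, quotients and powers of vectors are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean norm, and $\|\mathbf u\|_Q^2=\mathbf u^\top Q\mathbf u$ for a positive semidefinite matrix $Q$. A matrix $X\in\mathbb R^{n\times d}$ has rows $\mathbf x_i$ and columns $X_j$, and $X_S$ consists of the columns indexed by $S$. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The symbols $O_P$ and $o_P$ denote orders in probability, and $\asymp$ denotes equality up to constant factors.

### A. AdMD for linear systems

Let $\mathbf y=X\mathbf w^*$. The batches $\mathcal B_1,\mathcal B_2,\dots$ are independent, uniformly distributed subsets of $\{1,\dots,n\}$ of size $B$, drawn independently of $X$. The loss on a batch is

$$f(\mathbf w;\mathcal B)=\frac1{2B}\sum_{i\in\mathcal B}(\langle\mathbf x_i,\mathbf w\rangle-y_i)^2 .$$

We use the sparsity-promoting map of [1], [4], namely $\Psi(\mathbf w)=\sum_jJ_\epsilon(w_j)$ with

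$$J_\epsilon(u)=\frac{u^2}2+\begin{cases}u^2/(2\epsilon),&|u|<\epsilon,\\ |u|-\epsilon/2,&|u|\ge\epsilon.\end{cases}\tag{1}$$

We allow $\epsilon=0$, in which case the gradient $\nabla\Psi^*$ of the conjugate is soft thresholding.

**Algorithm 1 (AdMD [1]).** Set $\boldsymbol\theta_1=\mathbf m_0=\mathbf v_0=\mathbf 0$. For $t=1,2,\dots$, compute

$$\begin{aligned}
\mathbf w_t&=\nabla\Psi^*(\boldsymbol\theta_t),\qquad \mathbf g_t=\nabla f(\mathbf w_t;\mathcal B_t),\\
\mathbf m_t&=\beta_{1,t}\mathbf m_{t-1}+(1-\beta_{1,t})\mathbf g_t,\\
\mathbf v_t&=\beta_{2,t}\mathbf v_{t-1}+(1-\beta_{2,t})\mathbf g_t^2,\\
\boldsymbol\theta_{t+1}&=\boldsymbol\theta_t-\eta_t\mathbf m_t/\sqrt{\mathbf v_t}.
\end{aligned}\tag{2}$$

*Assumption 1:* The parameters are deterministic, with $0\le\beta_{1,t}\le\bar\beta<1$, $0<\eta_t\le\eta$ and $\sum_t\eta_t=\infty$. Moreover, $\beta_{2,1}\in[0,1)$, $\beta_{2,t}\in(0,1)$ for $t\ge2$, and $\sum_t(1-\beta_{2,t})<\infty$.

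This covers constant or decreasing momentum, and stepsizes proportional to $1$, $t^{-1/2}$ or $t^{-1}$.

### B. Limit of the iterates

Under Assumption 1, each gradient keeps a positive share of $\mathbf v_t$ forever. These shares form the probability vector

$$p_s=\frac{(1-\beta_{2,s})\Pi_s}{1-\Pi_0},\qquad \Pi_s=\prod_{r>s}\beta_{2,r}.\tag{3}$$

For $\beta_{2,t}=1-t^{-2}$ the product telescopes and $p_s=1/(s(s+1))$. With $\mathbf g_s^0=\nabla f(\mathbf 0;\mathcal B_s)$, define the weights

$$\mathbf c=\Big(\sum_{s\ge1}p_s(\mathbf g^0_s)^2\Big)^{1/2}.\tag{4}$$

*Theorem 1:* Suppose Assumption 1 holds. Fix $X$, $\mathbf w^*$ and $L\ge\max\{2,d,\max_i\|\mathbf x_i\|,\Psi(\mathbf w^*)\}$. Put $\bar\gamma=\eta/\sqrt{1-\Pi_0}$, and let $\eta$ be so small that

$$\omega:=\sum_{s\ge1}p_s\min\{\bar\gamma s,1\}\le(1-\bar\beta)L^{-24}.\tag{5}$$

Then, almost surely on the event $\{\sqrt{p_1}\min_j|g_{1,j}|\ge1/L\}$, the iterates converge to

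$$\mathbf w_\infty=\arg\min\Big\{\sum_j\hat c_jJ_\epsilon(w_j)-\langle\mathbf e,\mathbf w\rangle:\ X\mathbf w=\mathbf y\Big\},\tag{6}$$

where the random vectors $\hat{\mathbf c}$ and $\mathbf e$ satisfy, for all $j$,

$$|\hat c_j-c_j|\le c_j/L,\qquad |e_j|\le c_j/L,\qquad L^{-1}\le\hat c_j\le2L^3.\tag{7}$$

The weights (4) depend on the data and the batches, but not on the trajectory. This makes it possible to compute the probability of recovery.

## III. Main Results with Gaussian Measurements

We consider a sequence of problems indexed by $d$, and write $\lambda=\log(d/k)$. The numbers $a>1$, $M\ge1$, $B$ and $\bar\beta$ are fixed, and constants $C$ may depend on them.

*Assumption 2:* The matrix $X$ is standard Gaussian. The vector $\mathbf w^*$ is deterministic, its support $S$ has size $k$, and $M^{-1}\le|w_j^*|\le M$ on $S$. We have $k\to\infty$, $d/k\to\infty$, $k\lambda=O(n)$ and $n\le d$. The schedule is

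$$\beta_{2,t}=1-(t+N)^{-a}\tag{8}$$

with an integer $N\ge0$ satisfying $N=o(k\lambda)$. Finally, $\eta\le d^{-C_0}$, where $C_0$ depends only on $a$ and is given in the proof.

Fix any tolerance with $d^7\sqrt\epsilon\le\delta\to0$, and define the recovery event

$$\mathcal R=\{\mathbf w_t\text{ converges and }\|\mathbf w_\infty-\mathbf w^*\|_\infty\le\delta\}.$$

The choice $\epsilon=\delta=0$ gives exact recovery. Since $\delta$ may also tend to zero arbitrarily slowly, the negative results below rule out approximate recovery as well.

The signal enters only through

$$K=\sum_{j\in S}(1+|w_j^*|)^2\asymp k.$$

For comparison, nonadaptive mirror descent with $\epsilon=0$ solves (6) with unit weights and $\mathbf e=\mathbf 0$. The standard Gaussian theory [8], [9] gives it a sharp threshold at $n=(2+o(1))K\lambda$.

Let $\chi,\chi_1,\chi_2,\dots$ be independent copies of a chi-squared variable with $B$ degrees of freedom divided by $B$. Set

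$$A=\sum_{s\ge1}p_s\chi_s,\qquad \Phi(\tau)=\frac12\sum_{s\ge1}\mathbb E\log(1+\tau p_s\chi),\tag{9}$$

and let $\tau_*$ be the solution of $\Phi(\tau_*)=\lambda$. The next theorem says that AdMD has the random threshold $K\tau_*A$.

*Theorem 2:* Suppose Assumptions 1 and 2 hold, and fix $x\in(0,\infty)$.

(a) If $\limsup n/(K\tau_*)<x$, then $\mathbb P(\mathcal R)\le\mathbb P(A\le x)+o(1)$.

(b) If $\liminf n/(K\tau_*)>x$, then $\mathbb P(\mathcal R)\ge\mathbb P(A\le x)-o(1)$.

The two factors have different origins. The factor $A$ is the common scale of the squared weights, and it is decided by the first few batches. The factor $\tau_*$ reflects the rare coordinates outside $S$ whose early gradients are all small. These coordinates receive small weights in (6), so they are cheap to use in fitting the data.

We first evaluate the threshold for unshifted schedules.

*Theorem 3:* Suppose Assumptions 1 and 2 hold with $N=0$, and let

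$$\kappa=\frac{\pi}{2\sin(\pi/a)}\Big(\frac2B\Big)^{1/a}\frac{\Gamma(B/2+1/a)}{\Gamma(B/2)}.$$

If $\kappa^an/(K\log^a(d/k))\to x\in[0,\infty]$, then $\mathbb P(\mathcal R)\to\mathbb P(A\le x)$. This limit lies strictly between $0$ and $1$ whenever $0<x<\infty$.

In particular, if $n\asymp k\log(d/k)$, then recovery fails with probability tending to one, however large the implied constant is.

*Corollary 1:* In Theorem 3, take $\beta_{2,t}=1-t^{-2}$ and $B=1$. If $x>0$ and $n\sim\frac2\pi\,x\,K\log^2(d/k)$, then

$$\mathbb P(\mathcal R)\longrightarrow\mathbb P\Big(\sum_{s\ge1}\frac{Z_s^2}{s(s+1)}\le x\Big),\tag{10}$$

where the $Z_s$ are independent standard normal variables.

*Remark 1:* The right side of (10) is the limiting null distribution of the Anderson–Darling goodness-of-fit statistic [10]. Its median is about $0.77$ and its $95\%$ point is about $2.49$. Raising the probability of recovery from $50\%$ to $95\%$ therefore takes more than three times as many measurements. Without adaptivity it takes a factor $1+o(1)$.

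**Selection of $\beta_{2,t}$.** A shift of the schedule spreads the shares $p_s$ over more batches, at no computational cost.

*Theorem 4:* Suppose Assumptions 1 and 2 hold with $N\to\infty$, and put $n_*=K\tau_*$. Then $\mathbb P(\mathcal R)\to0$ if $\limsup n/n_*<1$, and $\mathbb P(\mathcal R)\to1$ if $\liminf n/n_*>1$. Moreover,

$$2K\lambda\le n_*\asymp K\lambda\Big(1+\frac\lambda N\Big)^{a-1},\tag{11}$$

and $n_*\sim2K\lambda$ if and only if $N/\lambda\to\infty$.

*Remark 2:* When $n\asymp k\lambda$, the choice $N=\lceil\sqrt{n\log d}\,\rceil$ satisfies $\lambda\ll N\ll k\lambda$. It attains the classical threshold without knowledge of $k$, and the shift is much shorter than one pass through the data.

## IV. Discussions and Comparisons

The convergence analysis in [1] bounds function values and gradient norms. In our setting every solution of $X\mathbf w=\mathbf y$ has zero loss, so those bounds do not distinguish $\mathbf w^*$ from a dense solution.

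The closest work on the limit of adaptive methods concerns preconditioners that converge. Gunasekar et al. [11] showed that the bias of AdaGrad depends on the initial conditions. Qian and Qian [12] described it by a weighted maximum-margin problem. Gronich and Vardi [13] recently proved a result of this type for Adam on homogeneous models. Theorem 1 rests on the same mechanism. In those papers the weights depend on the trajectory and their distribution is not determined. Theorems 2–4 use that distribution to obtain an exact sample complexity.

For diagonal linear networks, Wang and Klabjan [14] characterized the limit of smoothed sign descent by approximate optimality conditions. Li, Wen and Lyu [17] found that Adam with label noise can favor sparsity. Even et al. [15] and Sanyal et al. [16] showed that large stepsizes reweight and tilt the implicit regularizer of gradient descent, which can hinder or help recovery. The form of (6) is analogous to theirs, although our weights remain nonuniform as $\eta\to0$. These works do not determine a measurement threshold.

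In compressed sensing, thresholds for weighted $\ell^1$ minimization are known when the weights are chosen independently of $X$ [8], [18]. Here $c_j$ is a function of the column $X_j$ and of $\mathbf y$, so those results do not apply directly. It is also known that heavy tails can make basis pursuit need extra measurements, even after column normalization [19], [20]. In our setting the design is Gaussian and the optimizer causes the loss. To our knowledge, neither the order $k\log^a(d/k)$ nor a limit law such as (10) has been established before for an adaptive method.

The proofs borrow several tools. The weighted Bregman distance is the one used in [1], and the treatment of momentum follows an idea of Alacaoglu et al. [21]. The positive result uses Gordon's theorem [22] with the width estimate by duality from [23]. The negative result encloses a random polyhedron in a deterministic body, in the spirit of Guédon et al. [24]. The main additional step is Lemma 5, which identifies an enclosing ellipsoid accurate enough to give the exact constant.

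## V. Concluding Remarks and Future Research

We have determined the number of measurements that AdMD needs under the schedules (8). The increasing schedule of [1] costs an extra logarithmic factor and makes the threshold random. A short shift removes both effects.

Several questions remain. First, our results are asymptotic and require polynomially small stepsizes, with a large exponent that we have not optimized. Second, schedules with $\sum_t(1-\beta_{2,t})=\infty$, including constant $\beta_2$, are not covered because their weights do not freeze in this way. Finally, it would be useful to treat noisy measurements, a stabilizing constant in the denominator of (2), and momentum tending to one.

## Appendix

### A. Useful Lemmas

The first lemma collects three published results.

*Lemma 1:*

(a) ([26]) For $r\ge k$, all singular values of an $r\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt r$ with probability at least $1-2e^{-t^2/2}$.

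(b) ([22]; see [23, Cor. 3.3]) Let $\mathcal T$ be a closed subset of the unit sphere of $\mathbb R^q$, with width $W(\mathcal T)=\mathbb E\sup_{\boldsymbol\phi\in\mathcal T}\langle\boldsymbol\xi,\boldsymbol\phi\rangle$ for standard Gaussian $\boldsymbol\xi$. Set $W(\emptyset)=0$. If $W(\mathcal T)\le r/\sqrt{r+1}$, then the kernel of an $r\times q$ standard Gaussian matrix meets $\mathcal T$ with probability at most $\exp\big(-\frac12(r/\sqrt{r+1}-W(\mathcal T))^2\big)$.

(c) ([25]) Consider a suitably measurable class of sets of VC dimension at most $V$, and $q\ge\max\{V,8/\mu\}$ independent samples from a distribution. The probability that some set in the class has measure greater than $\mu$ and contains no sample is at most $2(2eq/V)^V2^{-\mu q/2}$.

Lemmas 2–4 are stated under Assumption 2. Write $\bar N=N+1$ and $\psi(u)=\frac12\mathbb E\log(1+u\chi)$.

*Lemma 2:* We have $1-\Pi_0\asymp\bar N^{1-a}$ and

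$$p_s\asymp\frac{\bar N^{a-1}}{(s+N)^a},\qquad\sum_{s>r}p_s\le C\Big(\frac{\bar N}r\Big)^{a-1},\qquad\tau_*\asymp\lambda\Big(1+\frac\lambda{\bar N}\Big)^{a-1}.\tag{12}$$

For each $\varrho\in(0,1)$ there is a constant $\varrho'>0$ such that

$$\Phi((1-\varrho)\tau_*)\le(1-2\varrho')\lambda,\qquad\Phi((1+\varrho)\tau_*)\ge(1+2\varrho')\lambda.$$

*Proof:* For $s\ge1$ we have $1\ge\Pi_s\ge\prod_{r\ge2}(1-r^{-a})>0$. Since $1-\Pi_0=\sum_s(s+N)^{-a}\Pi_s$, the estimates for $\Pi_0$ and $p_s$ follow.

The formula $u\psi'(u)=\frac12\mathbb E[u\chi/(1+u\chi)]$, concavity and Jensen's inequality give

$$C^{-1}\min\{u,1\}\le u\psi'(u)\le\psi(u)\le\tfrac12\log(1+u).\tag{13}$$

Put $R=(\tau\bar N^{a-1})^{1/a}$, so that $\tau p_s\asymp(R/(s+N))^a$, and sum (13) over $u=\tau p_s$. If $\tau\le\bar N$, all these arguments are bounded and both outer sums are of order $\tau$. If $\tau>\bar N$, the terms with $R\le s+N\le3R$ give the lower bound $R/C$, and $\int_0^\infty\log(1+C(R/r)^a)\,dr$ gives an upper bound of order $R$. Hence

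$$\tau\Phi'(\tau)\asymp\Phi(\tau)\asymp\min\{\tau,R\}.$$

Solving $\Phi(\tau_*)=\lambda$ gives the order of $\tau_*$. Integrating $\Phi'/\Phi\ge1/(C\tau)$ gives the last assertion. ■

Let $\mathbf z=\mathbf y/\|\mathbf w^*\|$, which is standard Gaussian. Let $\boldsymbol\zeta_s\in\mathbb R^n$ agree with $\mathbf z/\sqrt B$ on $\mathcal B_s$ and vanish elsewhere. Then $\mathbf g_s^0=-\|\mathbf w^*\|B^{-1/2}X^\top\boldsymbol\zeta_s$, so

$$c_j=\|\mathbf w^*\|B^{-1/2}\|X_j\|_Q,\qquad Q=\sum_{s\ge1}p_s\boldsymbol\zeta_s\boldsymbol\zeta_s^\top.\tag{14}$$

The columns outside $S$ are independent of $X_S$ and the batches, and hence of $Q$. Define

$$\Lambda_Q(\tau)=\tfrac12\log\det(I+\tau Q).$$

For fixed $Q$ and standard Gaussian $\boldsymbol\xi$, we have $\mathbb E\exp(-\tau\|\boldsymbol\xi\|_Q^2/2)=e^{-\Lambda_Q(\tau)}$.

*Lemma 3:* There are a set $H$ of $o(n)$ rows, determined by the batches, and a matrix $0\preceq Q'\preceq Q$ supported on $H\times H$, determined by the batches and $\mathbf z$, with the following property. For every fixed $\alpha>0$, both $\Lambda_Q(\alpha\tau_*)$ and $\Lambda_{Q'}(\alpha\tau_*)$ equal $\Phi(\alpha\tau_*)+o_P(\lambda)$. Moreover, $A$ can be realized so that $\operatorname{tr}Q=A+o_P(1)$.

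*Proof:* Since $\bar N+\lambda=o(n)$, we can choose an integer $s_0$ with $\bar N+\lambda\ll s_0\ll n$. Let $F$ be the set of $s\le s_0$ for which $\mathcal B_s$ is disjoint from all earlier batches. Each $s\le s_0$ lies outside $F$ with probability at most $B^2s_0/n$. Set

$$H=\bigcup_{s\in F}\mathcal B_s,\qquad Q'=\sum_{s\in F}p_s\boldsymbol\zeta_s\boldsymbol\zeta_s^\top.$$

Take $\chi_s=\|\boldsymbol\zeta_s\|^2$ for $s\in F$, and use new independent copies of $\chi$ otherwise. Given the batches, the $\chi_s$ are independent copies of $\chi$, and every $\|\boldsymbol\zeta_s\|^2$ has the law of $\chi$. Thus

$$\mathbb E|\operatorname{tr}Q-A|\le2B^2s_0/n+2\sum_{s>s_0}p_s\to0.$$

Let $\tau=\alpha\tau_*$ and $\Sigma=\frac12\sum_s\log(1+\tau p_s\chi_s)$. The vectors $\boldsymbol\zeta_s$ with $s\in F$ are orthogonal, so $\Lambda_{Q'}(\tau)$ is the part of $\Sigma$ indexed by $F$. Adding $p_s\boldsymbol\zeta_s\boldsymbol\zeta_s^\top$ to a positive semidefinite matrix raises $\Lambda$ by at most $\frac12\log(1+\tau p_s\|\boldsymbol\zeta_s\|^2)$. Hence the nonnegative differences $\Sigma-\Lambda_{Q'}(\tau)$ and $\Lambda_Q(\tau)-\Lambda_{Q'}(\tau)$ have expectation at most

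$$\frac{B^2s_0}n\Phi(\tau)+\frac\tau2\sum_{s>s_0}p_s=o(\lambda)+O\Big(\lambda\Big(\frac{\bar N+\lambda}{s_0}\Big)^{a-1}\Big)=o(\lambda).$$

Finally, $\log(1+u\chi)$ is $u$-Lipschitz in $\chi$ and $1$-Lipschitz in $\log\chi$, so its variance is at most $C\min\{u^2,1\}$. By (13), $\operatorname{Var}\Sigma\le C\Phi(\tau)=O(\lambda)$. Since $\mathbb E\Sigma=\Phi(\tau)$, the proof is complete. ■

For $j\in S$ put $h_j=\operatorname{sgn}(w_j^*)+w_j^*$ and $b_j=h_j\|X_j\|_Q$. Note that $\|\mathbf h\|^2=K$.

*Lemma 4:* We have $\|\mathbf b\|^2=K(A+o_P(1))$ and $\|X_S\mathbf b\|_Q=O_P(\sqrt k)$.

*Proof:* Let $\boldsymbol\nu=\mathbf w_S^*/\|\mathbf w^*\|$, so that $\mathbf z=X_S\boldsymbol\nu$. With an independent standard Gaussian vector $\mathbf z'$, put $Y=X_S+(\mathbf z'-\mathbf z)\boldsymbol\nu^\top$. This matrix is standard Gaussian and independent of $\mathbf z$ and the batches.

We have $\mathbb E\operatorname{tr}Q=\mathbb E\|\mathbf z'\|_Q^2=1$ and $\mathbb E\|\mathbf z\|_Q^2=B\,\mathbb E[\chi^2]$. Therefore the vector with entries $\tilde b_j=h_j\|Y_j\|_Q$ satisfies

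$$\|\mathbf b-\tilde{\mathbf b}\|\le(1+M)\|\mathbf z-\mathbf z'\|_Q=O_P(1).$$

Given $Q$, the variable $\|\tilde{\mathbf b}\|^2$ has mean $K\operatorname{tr}Q$ and variance at most $Ck(\operatorname{tr}Q)^2$. With Lemma 3, this proves the first claim.

Given $Q$, the vectors $\|Y_j\|_QY_j$ are independent and symmetric, so $\mathbb E[\|Y\tilde{\mathbf b}\|_Q^2\mid Q]\le3K(\operatorname{tr}Q)^2$. The squared Frobenius norm of $Q^{1/2}Y$ has mean $k$. Thus each term in

$$X_S\mathbf b=Y\tilde{\mathbf b}+Y(\mathbf b-\tilde{\mathbf b})+\langle\boldsymbol\nu,\mathbf b\rangle(\mathbf z-\mathbf z')$$

has $Q$-seminorm $O_P(\sqrt k)$. ■

*Lemma 5:* Let $Q\succeq0$ and $\tau>0$ be fixed, and let $\mathbf x$ be standard Gaussian. If $\mathbf u^\top(Q+\tau^{-1}I)^{-1}\mathbf u\ge1$, then

$$\mathbb P\big(\langle\mathbf x,\mathbf u\rangle>\|\mathbf x\|_Q\big)\ge\frac{e^{-\Lambda_Q(\tau)}}{\sqrt{2\pi}\,\big(1+\sqrt{2\Lambda_Q(\tau)}\big)}.$$

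*Proof:* Let $R=\tau Q(I+\tau Q)^{-1}$. Then $0\preceq R\prec I$, and $\operatorname{tr}R\le2\Lambda_Q(\tau)$ because $u/(1+u)\le\log(1+u)$.

In the Gaussian integral, substitute $\mathbf x=(I+\tau Q)^{-1/2}\boldsymbol\xi$. The event becomes $\langle\boldsymbol\xi,\mathbf u'\rangle>\|\boldsymbol\xi\|_R$, where $\mathbf u'=(Q+\tau^{-1}I)^{-1/2}\mathbf u$ has norm at least one. Write $\boldsymbol\xi=s\mathbf u'/\|\mathbf u'\|+\boldsymbol\xi'$ with $\boldsymbol\xi'\perp\mathbf u'$, and expand

$$\|\boldsymbol\xi\|_R^2=\alpha_2s^2+2\alpha_1s+\alpha_0,\qquad\varphi(s):=s^2-\|\boldsymbol\xi\|_R^2.$$

Here $0\le\alpha_2<1$, $\alpha_0=\|\boldsymbol\xi'\|_R^2$ and $\alpha_1^2\le\alpha_0\alpha_2$. The event contains $\{s>0,\ \varphi(s)>0\}$. Since $\|\mathbf x\|^2=\|\boldsymbol\xi'\|^2+\varphi(s)$, its probability is at least

$$\frac{e^{-\Lambda_Q(\tau)}}{\sqrt{2\pi}}\ \mathbb E\int_{s_+}^\infty e^{-\varphi(s)/2}\,ds,$$

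where $\boldsymbol\xi'$ is now standard Gaussian on $(\mathbf u')^\perp$ and $s_+\ge0$ is the larger root of $\varphi$.

We have $\varphi'(s_+)=2\sqrt{\alpha_1^2+(1-\alpha_2)\alpha_0}\le2\sqrt{\alpha_0}$, and so $\varphi(s_++r)\le2\sqrt{\alpha_0}\,r+r^2$ for $r\ge0$. The bound on Mills' ratio in [27] states that for $t\ge0$,

$$\int_0^\infty e^{-tr-r^2/2}\,dr\ge\frac2{t+\sqrt{t^2+4}}\ge\frac1{1+t}.$$

By Jensen's inequality, $\mathbb E(1+\sqrt{\alpha_0})^{-1}\ge(1+\sqrt{\operatorname{tr}R})^{-1}$, which completes the proof. ■

### B. Proofs of main results

***Proof of Theorem 1:*** We work on the event in the statement and write $J=J_\epsilon$. The function $J$ is $1$-strongly convex with minimum $J(0)=0$, and its subgradients at $u$ have modulus at most $1+|u|$. In particular, $(J^*)'$ is $1$-Lipschitz and vanishes at zero.

Put $\mathbf c_t=(\sum_{s\le t}p_s\mathbf g_s^2)^{1/2}$, $\mathbf c_0=\mathbf 0$ and $\boldsymbol\Delta_t=\mathbf c_t-\mathbf c_{t-1}\ge0$. Then $c_{t,j}\ge1/L$ for $t\ge1$, and $\mathbf v_t=(1-\Pi_0)\mathbf c_t^2/\Pi_t$. The update becomes

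$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\gamma_t\mathbf m_t/\mathbf c_t,\qquad\gamma_t=\eta_t\sqrt{\Pi_t/(1-\Pi_0)}\le\bar\gamma,\tag{15}$$

with $\sum_t\gamma_t=\infty$. Condition (5) implies $\bar\gamma L^3\le(1-\bar\beta)/3$.

*Step 1: An energy inequality.* Let $r_t^2=2f(\mathbf w_t;\mathcal B_t)=\langle\mathbf g_t,\mathbf w_t-\mathbf w^*\rangle$. Define $\rho_0=0$ and $\rho_t=\beta_{1,t}\rho_{t-1}+(1-\beta_{1,t})r_t^2$. Since $\|\mathbf g_t\|^2\le L^2r_t^2$, convexity and (15) give

$$\|\mathbf m_t\|^2\le L^2\rho_t,\qquad\|\mathbf w_{t+1}-\mathbf w_t\|\le L^2\gamma_t\sqrt{\rho_t}.\tag{16}$$

The error $q_t=\langle\mathbf m_t,\mathbf w_t-\mathbf w^*\rangle-\rho_t$ satisfies $q_1=0$ and

$$q_t=\beta_{1,t}\big(q_{t-1}+\langle\mathbf m_{t-1},\mathbf w_t-\mathbf w_{t-1}\rangle\big).$$

Hence $\sum_{t\le T}|q_t|\le L^3(1-\bar\beta)^{-1}\sum_{t\le T}\gamma_t\rho_t$.

Define

$$D_{t,j}=J(w_j^*)+J^*(\theta_{t,j})-\theta_{t,j}w_j^*\ge\tfrac12(w_{t,j}-w_j^*)^2$$

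and $E_t=\sum_jc_{t,j}D_{t+1,j}$, so that $E_0=0$. Smoothness of $J^*$ yields

$$E_t\le E_{t-1}+\sum_j\Delta_{t,j}D_{t,j}-\gamma_t(\rho_t+q_t)+\tfrac12L^3\gamma_t^2\rho_t.$$

Summing and using $\bar\gamma L^3\le(1-\bar\beta)/3$, we obtain

$$E_T+\frac12\sum_{t\le T}\gamma_t\rho_t\le\sum_{t\le T}\sum_j\Delta_{t,j}D_{t,j}.\tag{17}$$

*Step 2: Uniform bounds.* We show by induction that $\sum_jD_{t,j}\le L^6$. At $t=1$ this sum equals $\Psi(\mathbf w^*)\le L$. Note also that $\|\mathbf w^*\|\le L$ and $\|\mathbf g_t^0\|\le L^3$.

Suppose the bound holds for $t\le T$. For these $t$ we have $\|\mathbf w_t-\mathbf w^*\|\le L^4$, so $\|\mathbf g_t\|,\|\mathbf m_t\|\le L^6$ and $\|\boldsymbol\theta_t\|\le\sqrt d+\|\mathbf w_t\|\le L^5$. Together with (15), this gives

$$\|\mathbf w_t\|\le\|\boldsymbol\theta_t\|\le L^7\min\{\bar\gamma t,1\}.$$

Moreover, $\|\mathbf g_t-\mathbf g_t^0\|\le L^2\|\mathbf w_t\|$ and $\Delta_{t,j}\le p_tg_{t,j}^2/c_{t,j}\le L^{13}p_t$. By Minkowski's inequality and (5),

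$$\begin{aligned}
\Big\|\mathbf c_T-\Big(\sum_{t\le T}p_t(\mathbf g_t^0)^2\Big)^{1/2}\Big\|_\infty&\le L^9\sqrt\omega\le L^{-3},\\
\sum_{t\le T}\|\boldsymbol\Delta_t\|_\infty\|\boldsymbol\theta_t\|&\le L^{20}\omega\le L^{-4}.
\end{aligned}\tag{18}$$

Fenchel's equality gives $D_{t,j}\le J(w_j^*)+|\theta_{t,j}|\,|w_{t,j}-w_j^*|$. The right side of (17) is therefore at most $(L^3+L^{-3})L+1\le L^5$. Hence $\sum_jD_{T+1,j}\le LE_T\le L^6$, which closes the induction.

*Step 3: Convergence.* We now have $(1-\bar\beta)\sum_t\gamma_tr_t^2\le\sum_t\gamma_t\rho_t\le2L^5$ on an event determined by $\mathcal B_1$. Put $\phi_t=\|X\mathbf w_t-\mathbf y\|$. The conditional mean of $r_t^2$ given the earlier batches is $\phi_t^2/n$. Taking expectations shows that $\sum_t\gamma_t\phi_t^2<\infty$ almost surely on this event.

By (16), $|\phi_{t+1}^2-\phi_t^2|$ is at most a fixed multiple of $\gamma_t(\phi_t^2+\rho_t)$, which is summable. Thus $\phi_t$ converges, and its limit is zero because $\sum_t\gamma_t=\infty$.

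By (18), the limits $\hat{\mathbf c}=\lim_t\mathbf c_t$ and $\mathbf e=\sum_t\boldsymbol\Delta_t\boldsymbol\theta_t$ exist. Since $c_j\ge1/L$, they satisfy (7). From (15),

$$\mathbf c_T\boldsymbol\theta_{T+1}-\sum_{t\le T}\boldsymbol\Delta_t\boldsymbol\theta_t=-\sum_{t\le T}\gamma_t\mathbf m_t\in\operatorname{range}(X^\top).$$

Let $\boldsymbol\theta$ be any cluster point of the bounded sequence $(\boldsymbol\theta_t)$, and put $\mathbf w=\nabla\Psi^*(\boldsymbol\theta)$. Then

$$X\mathbf w=\mathbf y,\qquad\boldsymbol\theta\in\partial\Psi(\mathbf w),\qquad\hat{\mathbf c}\boldsymbol\theta-\mathbf e\in\operatorname{range}(X^\top).\tag{19}$$

These are the optimality conditions of the strongly convex problem (6). Its solution is unique, so $\mathbf w_t$ converges to it. ■

***Proof of Theorem 2:*** *Step 1: Reduction to (6).* We apply Theorem 1 conditionally on $X$, with $L=d^3$. Splitting the sum in (5) at $s=\bar\gamma^{-1/2}$ and using Lemma 2, we get for large $d$

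$$\bar\gamma\le d^a\eta,\qquad\omega\le\sqrt{\bar\gamma}+C(d\sqrt{\bar\gamma})^{a-1}.$$

Thus (5) holds for large $d$ if $C_0=a+146a/(a-1)$.

Assumption 2 implies $k/n\to0$ and $n/\log d\to\infty$. By Lemma 1(a), with probability tending to one, all rows of $X$ have norm at most $2\sqrt d$, all columns have norm at most $2\sqrt n$, and all singular values of $X_S$ are $(1+o(1))\sqrt n$. Also $\Psi(\mathbf w^*)=O(k)$.

Given $\mathbf z$ and the batches, $\langle X_j,\boldsymbol\zeta_1\rangle$ is Gaussian. Its variance is at least $(1-M^4/k)\|\boldsymbol\zeta_1\|^2$. A union bound shows that $\min_j|\langle X_j,\boldsymbol\zeta_1\rangle|\ge d^{-3/2}$ with probability tending to one. Since $p_1\asymp1/\bar N\gg1/d$, we obtain

$$\min_j\|X_j\|_Q\ge\sqrt{p_1}\min_j|\langle X_j,\boldsymbol\zeta_1\rangle|\ge d^{-2}.\tag{20}$$

As $\|\mathbf w^*\|\to\infty$, the event in Theorem 1 also holds. We may therefore assume (6) and (7). Dividing $\mathbf c,\hat{\mathbf c},\mathbf e$ by a common factor does not change (6), so by (14) we take $c_j=\|X_j\|_Q$ from now on. The first two bounds in (7) are unchanged, and the third gives $\max_j\hat c_j/\min_j\hat c_j\le2L^4$.

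*Step 2: Proof of (a).* Choose $\varrho\in(0,1)$ such that $\tau=(1-\varrho)\tau_*$ satisfies $\limsup n/(K\tau)<x$. By Lemmas 2 and 3, $\Lambda_Q(\tau)<(1-\varrho')\lambda$ with probability tending to one. Condition on $X_S$ and the batches, and suppose this inequality holds.

Consider the sets $\{\mathbf x\in\mathbb R^n:\langle\mathbf x,\mathbf u\rangle>\|\mathbf x\|_Q\}$ for $\mathbf u\in\mathbb R^n$. They are positivity sets of continuous functions from a space of dimension at most $n+1$, so their VC dimension is at most $n+1$. By Lemma 5, those with $\mathbf u^\top(Q+\tau^{-1}I)^{-1}\mathbf u\ge1$ have Gaussian measure greater than

$$\mu=\frac{e^{-(1-\varrho')\lambda}}{\sqrt{2\pi}(1+\sqrt{2\lambda})}.$$

Here $k\le n=O(k\lambda^a)=o(d)$, so

$$\mu(d-k)\ge\frac{ke^{\varrho'\lambda}}{C\sqrt\lambda},\qquad(n+1)\log\frac{2ed}{n+1}=O(k\lambda^{a+1}).$$

Apply Lemma 1(c) to the $d-k$ columns outside $S$. With probability tending to one, every $\mathbf u$ satisfies

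$$\langle X_j,\mathbf u\rangle\le c_j\ \text{ for all }j\notin S\quad\Longrightarrow\quad\mathbf u^\top(Q+\tau^{-1}I)^{-1}\mathbf u<1.\tag{21}$$

Suppose now that $\mathcal R$ occurs. For large $d$, the subgradient $\boldsymbol\theta$ in (19) obeys $|\theta_j|\le1+\delta$ outside $S$ and $|\theta_j-h_j|\le\delta$ on $S$. Write $\hat{\mathbf c}\boldsymbol\theta-\mathbf e=X^\top\mathbf u$. By (7), after dividing $\mathbf u$ by a factor $1+o(1)$, the premise of (21) holds and

$$\langle\mathbf u,X_S\mathbf b\rangle\ge(1-o(1))\|\mathbf b\|^2.$$

The Cauchy–Schwarz inequality, (21) and Lemma 4 then give

$$(1-o(1))\|\mathbf b\|^4\le\|X_S\mathbf b\|_Q^2+\frac{\|X_S\mathbf b\|^2}\tau\le O_P(k)+(1+o(1))\frac n\tau\|\mathbf b\|^2.$$

Dividing by $K^2$ yields $A^2\le An/(K\tau)+o_P(1)$. Hence $A\le n/(K\tau)+o_P(1)$ on $\mathcal R$. It follows that $\mathbb P(\mathcal R\cap\{A>x\})\to0$, which proves (a).

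*Step 3: A dual certificate for (b).* Choose $\varrho\in(0,1)$ with $(1+\varrho)^5x<\liminf n/(K\tau_*)$. We show that on $\{A\le x\}$, outside an event of vanishing probability, there is a vector $\mathbf u$ with

$$X_S^\top\mathbf u=\mathbf b,\qquad|\langle X_j,\mathbf u\rangle|\le\underline c_j:=\frac{\|X_j\|_{Q'}}{1+\varrho}\quad(j\notin S).\tag{22}$$

We seek $\mathbf u$ supported outside the set $H$ of Lemma 3. Let $X'$ consist of the rows outside $H$, and put

$$\mathbf u_0=X_S'(X_S'^\top X_S')^{-1}\mathbf b,\qquad\sigma=\|\mathbf u_0\|.$$

By Lemmas 1(a) and 4, $\sigma^2\le K(A+o_P(1))/n$. Define

$$\mathcal E=\big\{\sigma^{-2}\ge(1+\varrho)^4\tau_*,\ \ \Lambda_{Q'}((1+\varrho)\tau_*)\ge\lambda\big\}.$$

Lemmas 2 and 3 now show that $\mathbb P(\{A\le x\}\setminus\mathcal E)\to0$. Condition on $X_S$ and the batches, which determine $\mathcal E$, and suppose $\mathcal E$ holds.

Let the columns of $U$ be an orthonormal basis of $\ker X_S'^\top$. There are $r=n-|H|-k\sim n$ of them, all orthogonal to $\mathbf u_0$. Thus

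$$\boldsymbol\xi=X_{S^c}'^\top\mathbf u_0/\sigma\qquad\text{and}\qquad G=X_{S^c}'^\top U$$

are independent and standard Gaussian. They are also independent of the $\underline c_j$, which depend only on the rows in $H$.

If no vector in $\mathbf u_0+\operatorname{range}(U)$ satisfies (22), then the affine space $\sigma\boldsymbol\xi+\operatorname{range}(G)$ misses the box $\prod_{j\notin S}[-\underline c_j,\underline c_j]$. By separation, $\ker G^\top$ then meets

$$\mathcal T=\Big\{\boldsymbol\phi:\ \|\boldsymbol\phi\|=1,\ \sum_j\underline c_j|\phi_j|\le\sigma\langle\boldsymbol\xi,\boldsymbol\phi\rangle\Big\}.$$

Let $t=\varrho^{-1/2}$, and let $\boldsymbol\xi'$ be a new standard Gaussian vector. For $\boldsymbol\phi\in\mathcal T$,

$$\langle\boldsymbol\xi',\boldsymbol\phi\rangle\le\langle\boldsymbol\xi'+t\boldsymbol\xi,\boldsymbol\phi\rangle-\frac t\sigma\sum_j\underline c_j|\phi_j|\le\Big(\sum_j\big(|\xi_j'+t\xi_j|-t\underline c_j/\sigma\big)_+^2\Big)^{1/2}.$$

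A standard normal $Z$ satisfies $\mathbb E(|Z|-v)_+^2\le e^{-v^2/2}$ for $v\ge0$. Averaging over $\boldsymbol\xi'$, $\boldsymbol\xi$ and the $\underline c_j$, we get

$$\begin{aligned}
\mathbb E\,W(\mathcal T)^2&\le d(1+t^2)\exp\Big(-\Lambda_{Q'}\Big(\frac1{(1+\varrho)^3\sigma^2}\Big)\Big)\\
&\le d(1+t^2)e^{-\lambda}=(1+t^2)k.
\end{aligned}$$

Since $k=o(n)$, Markov's inequality gives $W(\mathcal T)\le\sqrt n/2$ with probability tending to one. By Lemma 1(b), $\ker G^\top$ misses $\mathcal T$ with probability tending to one. This proves (22).

*Step 4: Proof of (b).* For $j\in S$ put $\hat b_j=\hat c_jh_j-e_j$. By (7), $\|\hat{\mathbf b}-\mathbf b\|\le2\|\mathbf b\|/L$. With $\mathbf u$ from (22), set

$$\hat{\mathbf u}=\mathbf u+X_S(X_S^\top X_S)^{-1}(\hat{\mathbf b}-\mathbf b).$$

Then $X_S^\top\hat{\mathbf u}=\hat{\mathbf b}$, and the bounds in Step 1 give

$$\max_j|\langle X_j,\hat{\mathbf u}-\mathbf u\rangle|\le C\|\mathbf b\|/L=O_P(d^{-5/2}).$$

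By (20), this is negligible compared with every $c_j$. Since $\underline c_j\le c_j/(1+\varrho)$, we have $|\langle X_j,\hat{\mathbf u}\rangle+e_j|\le\hat c_j$ for all $j\notin S$, outside an event of vanishing probability.

Write $P_\epsilon$ for the objective in (6), and $P_0$ for the same expression with $J_0$ in place of $J_\epsilon$. We have shown that $X^\top\hat{\mathbf u}\in\partial P_0(\mathbf w^*)$. Thus $\mathbf w^*$ minimizes $P_0$ subject to $X\mathbf w=\mathbf y$. As $0\le J_0-J_\epsilon\le\epsilon/2$ and $P_\epsilon(\mathbf w_\infty)\le P_\epsilon(\mathbf w^*)$, strong convexity gives

$$\tfrac12\min_j\hat c_j\,\|\mathbf w_\infty-\mathbf w^*\|^2\le P_0(\mathbf w_\infty)-P_0(\mathbf w^*)\le\frac\epsilon2\sum_j\hat c_j.$$

Hence $\|\mathbf w_\infty-\mathbf w^*\|^2\le2\epsilon dL^4\le\delta^2$, and $\mathcal R$ occurs. This proves (b). ■

***Proof of Theorem 3:*** For $N=0$ we have $\Pi_0=0$, so $p_s\le s^{-a}$ and $p_s\sim s^{-a}$. By dominated convergence, as $\tau\to\infty$,

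$$\tau^{-1/a}\Phi(\tau)=\int_0^\infty\psi\big(\tau p_{\lceil u\tau^{1/a}\rceil}\big)\,du\longrightarrow\int_0^\infty\psi(u^{-a})\,du.$$

Since $\int_0^\infty\log(1+u^{-a})\,du=\pi/\sin(\pi/a)$, the limit equals $\pi\,\mathbb E[\chi^{1/a}]/(2\sin(\pi/a))=\kappa$. Therefore $\tau_*\sim(\lambda/\kappa)^a$.

The law of $A$ does not depend on $d$. It is continuous because the independent summand $p_1\chi_1$ has a density. The convergence now follows from Theorem 2, applied at points approaching $x$.

For $0<x<\infty$, we have $\mathbb P(A>x)\ge\mathbb P(p_1\chi_1>x)>0$. To see that $\mathbb P(A\le x)>0$, choose $r$ with $\sum_{s>r}p_s<x/4$. The sums of $p_s\chi_s$ over $s\le r$ and over $s>r$ are independent, and each is at most $x/2$ with positive probability. ■

***Proof of Corollary 1:*** For $a=2$ and $B=1$, we have $p_s=1/(s(s+1))$, $\chi_s=Z_s^2$ and $\kappa^2=\pi/2$. The claim follows from Theorem 3. ■

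***Proof of Theorem 4:*** We have $\mathbb EA=1$ and $\operatorname{Var}A=(2/B)\sum_sp_s^2\le C/\bar N\to0$. Theorem 2 then gives the sharp transition, and (12) gives the order of $n_*$.

By the definition of $\tau_*$,

$$\frac{\tau_*}2-\lambda=\sum_s\Big(\frac{\tau_*p_s}2-\psi(\tau_*p_s)\Big).\tag{23}$$

For $u>0$, the function $u/2-\psi(u)$ is positive, increasing and at most $Cu^2$. In particular, $\tau_*\ge2\lambda$.

If $N/\lambda\to\infty$, then $\tau_*\asymp\lambda$ and (23) is at most $C\tau_*^2/\bar N=o(\lambda)$. Hence $\tau_*\sim2\lambda$.

Conversely, suppose $N=O(\lambda)$ along a subsequence. By (12), $\tau_*p_s$ is then bounded below by a positive constant for all $s\le\lambda$. So (23) is at least a positive multiple of $\lambda$, and $\tau_*/(2\lambda)$ does not tend to one. ■
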